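# Square-Root Acceleration of Gaussian Mean Shift Using Dynamic Interpolation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mean shift reads all $n$ samples in each of its $s$ iterations. We show that, for the Gaussian kernel with a fixed bandwidth, most passes of a long run are unnecessary. The *interpolated* mean shift (IMS) algorithm replaces the samples by a short, changing list of cluster centers that have already been shifted. For equally weighted samples in any dimension $d$, and any start among them, it follows the standard iteration with error at most $\eta\le s^{-1/2}$ per step using $\sqrt s\,(n/\eta)^{o(1)}$ passes. Nothing is assumed about the distribution of the data. For $s\le n^2$ and inverse polynomial $\eta$, all $n$ trajectories then cost $dn^{2+o(1)}\sqrt s$ operations instead of $O(dn^2s)$, even with weights as small as $\exp(-n^{o(1)})$. The output can be made to match exact mean shift to inverse polynomial accuracy whenever that iteration amplifies errors at most polynomially. We also prove that the exponent $1/2$ is optimal. This holds unconditionally for algorithms that see the data only through finite-precision evaluations, and for all algorithms on weighted samples under the Strong Exponential Time Hypothesis.

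## 1 Introduction

Mean shift [1, 2] climbs a kernel density estimate by repeatedly replacing a point with a weighted average of the samples around it. Grouping the points that reach the same mode gives a standard method for clustering and image segmentation [3]. In Cheng's formulation [2], a set $\mathcal T$ of cluster centers, usually started at the samples, moves through a fixed weighted sample set $\mathcal S$. With $n$ samples in $\mathbb R^d$ and $s$ iterations, the cost is $O(dn^2s)$, and $s$ is large wherever the density is nearly flat.

Several authors have tried to reduce $s$. Yang *et al.* [4] used quasi-Newton steps, and Carreira-Perpiñán [5] combined mean shift with Newton's method. Fashing and Tomasi [6] suggested exploiting the shape of the kernel. Zhang, Kwok and Tang [7] sought a faster method that finds the same mode as standard mean shift (SMS) at a cost linear in $d$. Their *dynamic* mean shift (DMS), also called blurring mean shift, replaces $\mathcal S$ by the shifted centers after each iteration. For Gaussian data they showed that it has the same limit as SMS and converges superlinearly; see [8, 9] for cubic rates. On general data, however, none of these methods is guaranteed to return the mode that SMS returns. Arias-Castro and Qiao [10] suspect that DMS and SMS are quite different procedures.

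Another approach is to make each pass cheaper. The fast Gauss transform [11] and grid methods [12] do this in low dimension. In high dimension, a subset of the samples that preserves the density to accuracy $\eta$ needs order $\eta^{-2}$ points in the worst case [13], which saves nothing once $\eta\le n^{-1/2}$. Related summaries for softmax attention are studied in [14, 15]. Lee *et al.* [16] approximate the global maximum of the density, which does not determine the clusters. Under the Strong Exponential Time Hypothesis (SETH), accurate Gaussian kernel summation over all pairs needs time $n^{2-o(1)}$ [17]. This accounts for the factor $n^2$, but leaves the factor $s$ unexplained.

Here we show that the right factor is $\sqrt s$. We keep the idea of [7] that shifted centers should stand in for the samples. We choose their weights by interpolation, and return to the samples only when the interpolation cannot be certified. For the Gaussian kernel with a fixed bandwidth, the resulting *interpolated* mean shift (IMS) has the following properties.

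- It follows the SMS iteration to a prescribed accuracy per step. For inverse polynomial accuracy and weights at least $\exp(-n^{o(1)})$, a center started at a sample needs $n^{o(1)}\sqrt s$ passes, whatever the dimension.
- If SMS converges to a nondegenerate mode, IMS finds that mode, and its error falls superlinearly in the number of passes. The data need not be locally Gaussian.
- For $s=n^\sigma$ with $0<\sigma\le2$, its total time $dn^{2+o(1)}\sqrt s$ has the optimal exponent on weighted samples, assuming SETH.

For a linear iteration with a symmetric matrix of norm at most one, a square-root saving is a classical consequence of Chebyshev approximation [18]. To our knowledge, no such result was known for the nonlinear mean shift map.

Some of our tools are borrowed. The interpolation test is the approximate linear dependence test of Engel *et al.* [19], and surrogates built along a trajectory are used in molecular dynamics [20]. The analysis draws on determining modes [21] and on a determinant argument for greedy bases [22]. The reduction from satisfiability combines split-and-list [23] with a valley modeled on Nesterov's Chebyshev–Rosenbrock function [24].

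Section 2 sets up mean shift with inexact steps. Section 3 presents IMS and bounds its cost, and Section 4 compares its output with that of exact SMS. The lower bounds are proved in Section 5, and Section 6 concludes.

## 2 Standard Mean Shift with Inexact Steps

Let $\mathcal S=\{x_1,\dots,x_n\}\subset\mathbb R^d$ have weights $w_i>0$ with sum one. After a single linear change of coordinates, the bandwidth matrix is the identity. Transposition is written with a prime. Define

$$
f(y)=\sum_i w_ie^{-\|y-x_i\|^2/2},\qquad p_i(y)=\frac{w_ie^{-\|y-x_i\|^2/2}}{f(y)},
$$

$$
M(y)=\sum_ip_i(y)x_i=y+\nabla\log f(y).
$$

SMS iterates $M$. An *evaluation* computes $f(y)$ and $M(y)$ at one point. It takes one pass over $\mathcal S$ and $O(nd)$ operations.

A sequence $y_0,\dots,y_s$ is an *$\eta$-trajectory* if $\|y_{t+1}-M(y_t)\|\le\eta$ for all $t<s$. This is what SMS itself produces in finite precision. In Sections 2–4 we assume

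$$
0<\eta\le s^{-1/2},\qquad \Lambda\ge2+\log\frac1{f(y_0)}. \tag{1}
$$

If $y_0=x_i$, we may take $\Lambda=2+\log(1/w_i)$, which is $2+\log n$ for equal weights. The familiar ascent property takes the following form.

**Lemma 1.** *Every $\eta$-trajectory satisfies*

$$
\log f(y_{t+1})-\log f(y_t)\ge\tfrac14\|y_{t+1}-y_t\|^2-\eta^2. \tag{2}
$$

*Under (1), $f(y_t)\ge e^{-\Lambda}$ for all $t$, and the length $\ell=\sum_t\|y_{t+1}-y_t\|$ is at most $2\sqrt{\Lambda s}$.*

*Proof.* By Jensen's inequality,

$$
\frac{f(y+v)}{f(y)}=\sum_ip_i(y)e^{v'(x_i-y)-\|v\|^2/2}\ge e^{v'(M(y)-y)-\|v\|^2/2}. \tag{3}
$$

For $y=y_t$ and $v=y_{t+1}-y_t$, the last exponent is at least $\|v\|^2/2-\eta\|v\|\ge\|v\|^2/4-\eta^2$. This proves (2). Summing, and using $s\eta^2\le1$ and $f\le1$, gives $f(y_t)\ge e^{-\Lambda}$ and $\sum_t\|y_{t+1}-y_t\|^2\le4\Lambda$. The bound on $\ell$ follows by Cauchy–Schwarz. □

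## 3 The Interpolated Mean Shift Algorithm

Set

$$
\beta=2\Lambda,\quad L=\lceil\log(\Lambda/\eta)\rceil+20,\quad \tau=e^{-L},\quad R=\tfrac12\sqrt{L\log(L\Lambda)},\quad r=\frac{e^{-R}}{20}.
$$

Since $L\ge21$ and $\log(L\Lambda)\le2L$, we have $4\le R\le L/\sqrt2$, $\tau\le r\le10^{-3}$ and $L\Lambda\le e^{3R}$.

IMS keeps an *anchor* $a$ and a list $v_1,\dots,v_m$ of earlier iterates at which $f$ and $M$ have been evaluated. Let $K_a(x,y)=e^{\beta(x-a)'(y-a)}$. Iteration $t$ is as follows.

1. If $t=0$ or $\sqrt\beta\,\|y_t-a\|>r$, set $a=y_t$ and empty the list.
2. With $\mathbf K=[K_a(v_i,v_j)]$ and $\mathbf b=[K_a(v_j,y_t)]$, compute $\mathbf c=\mathbf K^{-1}\mathbf b$ and $\Delta^2=K_a(y_t,y_t)-\mathbf b'\mathbf c$. For an empty list, $\Delta=1$.
3. If $\Delta>\tau$, perform an evaluation at $y_t$, append $y_t$ to the list, and set $y_{t+1}=M(y_t)$.
4. Otherwise set
$$
y_{t+1}=\frac{\sum_j\omega_jM(v_j)}{\sum_j\omega_j},\qquad \omega_j=c_jf(v_j)e^{\|v_j-a\|^2/2}.
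$$

As in DMS, Step 4 averages shifted centers and never reads $\mathcal S$. Its weights may be negative. The consecutive iterations that use one anchor form a *stage*.

### 3.1 Accuracy of the Interpolated Step

We use the feature map $\phi(\xi)=\bigoplus_{j\ge0}\xi^{\otimes j}/\sqrt{j!}$, for which $\langle\phi(\xi),\phi(\zeta)\rangle=e^{\xi'\zeta}$ on real vectors. It is holomorphic on $\mathbb C^d$, and $\|\phi(\xi)\|=e^{\|\xi\|^2/2}\le2$ on the complex unit ball. On the real unit ball it is 3-Lipschitz, because $\|D\phi(\xi)v\|^2=e^{\|\xi\|^2}(\|v\|^2+(\xi'v)^2)$.

**Lemma 2.** *Suppose $f(a)\ge e^{-\Lambda}$. There are a vector $\psi$ with $\|\psi\|\le2$, and a linear map $A$ into $\mathbb R^d$ whose singular values sum to at most $2\beta$, such that for all $y$, with $\xi=\sqrt\beta(y-a)$,*

$$
\langle\psi,\phi(\xi)\rangle=\frac{f(y)e^{\|y-a\|^2/2}}{f(a)},\qquad \sqrt\beta\,(M(y)-a)=\frac{A\phi(\xi)}{\langle\psi,\phi(\xi)\rangle}. \tag{4}
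$$

*Proof.* Write $p_i=p_i(a)$, $z_i=x_i-a$ and $\psi_i=\phi(z_i/\sqrt\beta)$. We have $\sum_ip_ie^{\|z_i\|^2/2}=1/f(a)\le e^\Lambda$. Jensen's inequality therefore gives

$$
\sum_ip_i\|z_i\|^2\le\beta,\qquad \sum_ip_i\|\psi_i\|^2=\sum_ip_ie^{\|z_i\|^2/\beta}\le e. \tag{5}
$$

Put $\psi=\sum_ip_i\psi_i$ and $Ag=\sqrt\beta\sum_ip_iz_i\langle\psi_i,g\rangle$. Since $\langle\psi_i,\phi(\xi)\rangle=e^{z_i'(y-a)}$, both identities in (4) hold. Also $\|\psi\|\le\sqrt e$, and the nuclear norm of $A$ is at most $\sqrt\beta\sum_ip_i\|z_i\|\|\psi_i\|\le\beta\sqrt e$. □

**Proposition 1.** *IMS generates an $\eta$-trajectory.*

*Proof.* Suppose the steps so far have error at most $\eta$. By Lemma 1, Lemma 2 applies at the current anchor. Write $\xi_t=\sqrt\beta(y_t-a)$.

The number $\Delta$ is the distance from $\phi(\xi_t)$ to the span of the features of the list, and $\mathbf c$ holds the coefficients of the projection. In particular, $\mathbf K$ stays invertible. Let $\hat\phi_t$ be this projection in Step 4, and $\phi(\xi_t)$ itself in Step 3. By (4), in both cases

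$$
\xi_{t+1}=\lambda_tA\hat\phi_t,\qquad \lambda_t=\langle\psi,\hat\phi_t\rangle^{-1},\qquad \|\hat\phi_t-\phi(\xi_t)\|\le\tau. \tag{6}
$$

Since $\langle\psi,\phi(0)\rangle=1$ and $\|\xi_t\|\le r$, we have $|1/\lambda_t-1|\le2(3r+\tau)\le8r$. Hence

$$
|\lambda_t-1|\le9r. \tag{7}
$$

The exact factor $\lambda=\langle\psi,\phi(\xi_t)\rangle^{-1}$ obeys the same bound, and $|\lambda_t-\lambda|\le3\tau$. Thus

$$
\|\lambda_tA\hat\phi_t-\lambda A\phi(\xi_t)\|\le2\beta(2\tau+6\tau).
$$

In the original units the error is at most $16\sqrt\beta\,\tau<\eta/2$. □

### 3.2 Low Rank of the Trajectory

The features of a whole ball in $\mathbb R^d$ cannot be approximated in a subspace whose dimension is independent of $d$. A trajectory, however, explores very little of the ball. Only $O(\Lambda)$ singular values of $A$ are large, and the iteration contracts in the remaining directions. The recent history of a few coordinates therefore almost determines all the others.

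**Proposition 2.** *For each stage there is a subspace of dimension $e^{O(R)}$ that lies within $\tau/2$ of every feature $\phi(\xi_t)$ of that stage.*

*Proof.* Let $\Pi$ project onto the left singular vectors of $A$ with singular values above $1/100$. Its rank is $k\le200\beta$, and $A_0=(I-\Pi)A$ has norm at most $1/100$. By (6),

$$
\xi_{t+1}=\Pi\xi_{t+1}+\lambda_tA_0\hat\phi_t. \tag{8}
$$

Consider parameters $\theta=(\pi_j,\mu_j)_{j=1}^L$, where $\pi_j$ lies in the complexified range of $\Pi$ and $\mu_j\in\mathbb C$. Let $\|\theta\|=\max_j\max(\|\pi_j\|,|\mu_j|)$, and define

$$
\zeta_0=0,\qquad \zeta_j=\pi_j+(1+\mu_j)A_0\phi(\zeta_{j-1}),\qquad \Phi(\theta)=\phi(\zeta_L).
$$

If $\|\theta\|\le1/2$, induction gives $\|\zeta_j\|\le1/2+3/100<1$. So $\Phi$ is a holomorphic function of $L(k+1)$ variables, bounded by 2 on this ball.

Suppose $t-L$ and $t$ belong to the stage. Define $\theta_t$ by $\pi_j=\Pi\xi_{t-L+j}$ and $\mu_j=\lambda_{t-L+j-1}-1$. By (7), $\|\theta_t\|\le e^{-R}/2$. By (8), the errors $\epsilon_j=\|\xi_{t-L+j}-\zeta_j\|$ satisfy

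$$
\epsilon_0\le1,\qquad \epsilon_j\le\tfrac{3}{200}(3\epsilon_{j-1}+\tau).
$$

Since $9/200<e^{-3}$, we get $\epsilon_L\le\tau^3+\tau/60$. Therefore $\|\phi(\xi_t)-\Phi(\theta_t)\|\le\tau/4$.

By Cauchy's estimate on the complex line through $\theta_t$, the homogeneous part of degree $j$ of $\Phi$ has norm at most $2e^{-Rj}$ at $\theta_t$. The parts of degree above $p=\lceil L/R\rceil$ thus contribute at most $2\tau e^{-R}/(1-e^{-R})\le\tau/4$.

Now take the span of the Taylor coefficients of $\Phi$ up to degree $p$, together with the first $L$ features of the stage. It lies within $\tau/2$ of every feature of the stage, and its dimension is at most

$$
L+(L(k+1)+1)^p=\exp\!\big(O(L\log(L\Lambda)/R)\big)=e^{O(R)}.\qquad\square
$$

***Remark*:** The proposition concerns the computed trajectory, errors included. Errors in the range of $\Pi$ are absorbed into $\theta_t$, and all others are damped by $A_0$. The algorithm never needs to find $\Pi$.

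The next lemma converts approximate dimension into a bound on the list.

**Lemma 3.** *Let $g_1,\dots,g_m$ have norm at most 2, each being farther than $\tau$ from the span of its predecessors. Suppose all of them lie within $\epsilon$ of a subspace of dimension at most $D$, where $D\ge1$ is an integer. If $\epsilon=\tau/2$, then $m\le6LD$. If $\epsilon=\tau^3$, then $m<2D$.*

*Proof.* Assume $x=m/D\ge2$. The Gram matrix has determinant at least $\tau^{2m}$. Its $D$ largest eigenvalues sum to at most $4m$. By the Eckart–Young theorem, the others sum to at most $m\epsilon^2\le2(m-D)\epsilon^2$. Applying the arithmetic–geometric mean inequality to each group gives

$$
\tau^{2x}\le4x(2\epsilon^2)^{x-1}.
$$

For $\epsilon=\tau/2$ this reads $2^x\le8xe^{2L}$, which forces $x\le6L$. For $\epsilon=\tau^3$, apply it to the first $2D$ vectors. It gives $\tau^4\le16\tau^6$, which is false. □

### 3.3 Time Complexity

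**Theorem 1.** *Assume (1). There is a factor*

$$
\Gamma=\exp\!\Big(O\big(\sqrt{L\log(L\Lambda)}\big)\Big),
$$

*with an absolute implied constant, such that the following holds for any data in any dimension. IMS generates an $\eta$-trajectory of $s$ steps with at most $\Gamma\min(1+\ell,\sqrt s)$ evaluations, where $\ell$ is the length of that trajectory. It uses $O(\Gamma d(n\sqrt s+s))$ operations and $O(\Gamma d)$ working memory.*

*Proof.* Consecutive anchors are more than $r/\sqrt\beta$ apart. So there are at most $1+\ell\sqrt\beta/r\le(1+\ell)e^{O(R)}$ stages. By Proposition 2 and Lemma 3, each stage has $m\le e^{O(R)}$ evaluations. By Lemma 1, $1+\ell\le e^{O(R)}\sqrt s$. Apart from its evaluation, an iteration takes $O(md+m^3)$ operations. □

**Corollary 1.** *Suppose $\min_iw_i\ge\exp(-n^{o(1)})$, $s\le n^2$ and $n^{-O(1)}\le\eta\le s^{-1/2}$. Then IMS computes $\eta$-trajectories from all $n$ samples in $dn^{2+o(1)}\sqrt s$ operations.*

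*Proof.* Here $L=O(\log n)$ and $\log(L\Lambda)=o(\log n)$, so $\Gamma=n^{o(1)}$. Also $s\le n\sqrt s$. □

***Remark*:** Exact arithmetic is not needed. Since $\det\mathbf K\ge\tau^{2m}$ and $\|\mathbf K\|\le4m$, we have $\|\mathbf K^{-1}\|\le(4m/\tau^2)^m$. Hence the two tests and $y_{t+1}$ can be computed to within $\tau^3$ with a word length polynomial in $\Gamma$, $\log(nd)$ and the length of the input numbers. Errors of this size change only the constants in Propositions 1 and 2 and Lemma 3. So Corollary 1 also bounds bit operations when $d\le n^{O(1)}$ and the input numbers have $n^{o(1)}$ bits.

## 4 Convergence Properties of Interpolated Mean Shift

### 4.1 Agreement with Standard Mean Shift

Let $\bar y_t=M^t(y_0)$ be the exact SMS iterates, and let $J_t=DM(\bar y_t)$. The amplification of errors by SMS is measured by

$$
\kappa=\max_{0\le u\le t\le s}\|J_{t-1}\cdots J_u\|\ge1,
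$$

where an empty product is the identity.

**Proposition 3.** *There is an absolute constant $c>0$ such that, if $\eta\le c/(\kappa^2s^2\Lambda^{3/2})$, every $\eta$-trajectory from $y_0$ satisfies $\|y_t-\bar y_t\|\le2\kappa s\eta$ for all $t\le s$.*

*Proof.* By (5), $\|M(\bar y_t)-\bar y_t\|\le\sqrt{2\Lambda}$. So (3) gives $f\ge e^{-3\Lambda}$ within distance 1 of $\bar y_t$. The tensor $D^2M(y)$ is the third central moment of the samples under the weights $p_i(y)$. By (5), with $3\Lambda$ in place of $\Lambda$, its norm on that ball is $O(\Lambda^{3/2})$.

The error $e_t=y_t-\bar y_t$ therefore satisfies $e_{t+1}=J_te_t+h_t$, where

$$
\|h_t\|\le\eta+O(\Lambda^{3/2})\|e_t\|^2\le2\eta
$$

as long as $\|e_t\|\le2\kappa s\eta$ and $c$ is small. Unrolling this recursion gives $\|e_{t+1}\|\le2\kappa(t+1)\eta$, which completes the induction. □

***Remark*:** In Corollary 1, IMS thus reproduces the exact SMS iterates to any inverse polynomial accuracy for every start with $\kappa\le n^{O(1)}$. For such starts the exponent of the running time does not depend on $\kappa$.

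### 4.2 Convergence Rate

Linear convergence reaches accuracy $\epsilon$ with order $\log(1/\epsilon)$ evaluations. IMS needs fewer, without the Gaussian model of [7].

**Proposition 4.** *Fix the data and $y_0$. Suppose SMS converges to a point $y^*$ at which the Hessian of $f$ is negative definite. As $\epsilon\to0$, IMS with suitable $s$ and $\eta$ comes within $\epsilon$ of $y^*$ using $o(\log(1/\epsilon))$ evaluations.*

*Proof.* The matrix $DM(y^*)=I+\nabla^2\log f(y^*)$ is a covariance matrix, so its eigenvalues lie in $[0,1)$. Hence $M$ is a contraction near $y^*$. It follows that $\kappa$ is bounded independently of $s$, and that $\|\bar y_t-y^*\|=O(\gamma^t)$ for some $\gamma<1$.

Take $\eta=\epsilon^2$ and $s=\lceil C\log(1/\epsilon)\rceil$ with $C$ large. Then $L\sim2\log(1/\epsilon)$, and Proposition 3 gives $\|y_t-y^*\|=O(\gamma^t+s\eta)$. In particular, $\|y_s-y^*\|\le\epsilon$ for small $\epsilon$.

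Fix $\delta\in(0,1)$. The iterates with $t\ge\delta L$ lie within $e^{-c\delta L}$ of $y^*$, for some $c>0$. Since $R=o(L)$, this is much less than $r/\sqrt\beta$, so these iterates belong to at most two stages.

In each of these stages, expand $\phi$ about $\sqrt\beta(y^*-a)$ to degree $O(1/\delta)$. The features in question then lie within $\tau^3$ of a subspace whose dimension does not depend on $\epsilon$. By Lemma 3, they cause a bounded number of evaluations. The total is at most $\delta L+O_\delta(1)$, and $\delta$ is arbitrary. □

## 5 Lower Bounds

### 5.1 Number of Evaluations

We first consider algorithms that know the start, and see the data only by requesting $f$ and $\nabla f$ at points of their choice. Each answer has absolute error at most $2^{-b}$.

**Proposition 5.** *Let $s$ be large and $1\le b\le\sqrt s$. Any such algorithm that finds the end of some $(1/s)$-trajectory of $s$ steps, with probability at least $2/3$, needs $\Omega(\sqrt{s/b})$ requests. This holds for $d=1$, $n=s^3$ equal weights, and a start at a sample.*

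*Proof.* Put $\epsilon=s^{-1/2}$ and $x_i=\epsilon^{-1}\log(i/n)$. The empirical distribution function is within $1/n$ of $\min(1,e^{\epsilon x})$. Integration by parts shows that $f=O(\epsilon)$ everywhere, and that on $[-5/\epsilon,-1/\epsilon]$

$$
f(y)=\Theta(\epsilon),\qquad M(y)-y=\epsilon+O(1/s).
$$

Start at the sample nearest to $-4/\epsilon$. Every $(1/s)$-trajectory then ends at $-3/\epsilon+O(1)$.

Now choose an interval $I\subset[-3.7/\epsilon,-3.3/\epsilon]$ of large constant length $C$, and move the samples in $I$ to its right end. The new density is $O(C\epsilon)$ everywhere, and $O(C\epsilon e^{-C^2/64})$ on the middle half of $I$. By (2), a trajectory keeps density $\Omega(\epsilon)$ and takes steps of length $O(\sqrt{\log C})$. It can neither enter the middle half nor jump over it. So the two data sets have no valid output in common.

The modification changes $f$ and $\nabla f$ by less than $2^{-b}$ outside an $O(\sqrt b)$-neighborhood of $I$, so the unmodified answers may be given there. On the unmodified data, the algorithm must therefore make a request in this neighborhood with probability at least $1/3$. There are $\Omega(\sqrt{s/b})$ choices of $I$ with disjoint neighborhoods. □

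On these instances IMS uses $b=s^{o(1)}$ and $s^{1/2+o(1)}$ evaluations, so the exponents agree.

### 5.2 Running Time

Proposition 5 does not exclude algorithms that preprocess the data or share work among the centers. To cover these we use SETH [25]. It states that for every $\epsilon>0$ there is a $k$ such that $k$-SAT on $\nu$ variables cannot be solved in time $O(2^{(1-\epsilon)\nu})$.

**Theorem 2.** *Assume SETH. Let $\sigma\in(0,2]$ be rational and let $\delta>0$. There is a constant $C$ such that no algorithm solves the following problem in time $O(n^{2+\sigma/2-\delta})$.*

*The input is a set of $n$ weighted samples in dimension at most $\log^Cn$, whose coordinates and weights are rationals of at most $\log^Cn$ bits. The output is, for each sample, the end of some $(1/s)$-trajectory of $s=\lceil n^\sigma\rceil$ steps started there.*

By Corollary 1, IMS solves this problem in time $n^{2+\sigma/2+o(1)}$.

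The reduction splits the variables of a formula into three groups. The starting points list the assignments to the first group. Each center then travels along a winding ridge of length about $\sqrt s$, which lists the assignments to the second. Distant samples list the assignments to the third, and they disturb a center that comes near a satisfying assignment. Symbols introduced below are local to this section.

**Encoding the formula.** We may assume $\delta<\sigma/2$. Fix an integer $j\ge2$ with $\sigma/(j+2)\le\delta/2$, and put $q=2^{j+1}$. Take a $k$-CNF formula with $\nu$ variables and $\mu\le(2\nu+1)^k$ clauses, in which no clause repeats a variable. After adding $O(1)$ dummy variables,

$$
\nu=m+jb+m,\qquad b=\Big\lfloor\frac{\sigma m}{2j+4}\Big\rfloor,\qquad q^{2b}\le2^{\sigma m-\Omega(\nu)}. \tag{9}
$$

The middle group consists of $b$ blocks of $j$ variables. We take $\nu$ large. The letter $P$ denotes bounds of the form $\nu^{O(1)}$ whose exponents depend only on $k$, $j$ and $\sigma$.

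For $0\le v<2^j$, let $I_v=\{e^{\mathrm i\theta}:2v\le q\theta/2\pi\le2v+1\}$. These arcs are disjoint, and each contains a $q$th root of every point of the unit circle.

Choose rational polynomials $h_1,\dots,h_j$ in $(\operatorname{Re}u,\operatorname{Im}u)$ that map the circle into $[0,1]$, with $h_i$ within $1/(4\mu)$ of the $i$th bit of $v$ on $I_v$. They can have degree $O(\log\nu)$ and absolute coefficient sum at most $P$. Indeed, the Weierstrass theorem gives fixed polynomials with error $1/3$. Compose these with the polynomial giving the probability that a majority of $O(\log\nu)$ independent coins of a given bias show heads.

We work with points

$$
x=(a,u,z)\in\mathbb R^m\times\mathbb C^{b+1}\times\mathbb R^\mu=\mathbb R^d,\qquad u=(u_0,\dots,u_b).
$$

Read $a_i$ as the probability that variable $i$ of the first group is true. Read $h_i(u_l)$, for $1\le l\le b$, as the probability that variable $i$ of block $l$ is true. For each clause, multiply the probabilities that its literals in these two groups are false. This defines a polynomial map $Z(a,u)$ into $\mathbb R^\mu$. For an assignment $c\in\{0,1\}^m$ to the third group, let $\chi_c\in\{0,1\}^\mu$ indicate the clauses that $c$ does not satisfy.

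Define

$$
G(x)=\sum_i(a_i^2-a_i)^2+\sum_{l=0}^b(|u_l|^2-1)^2+\sum_{l=0}^{b-1}|u_{l+1}-u_l^q|^2+\|z-Z(a,u)\|^2.
$$

Its zeros form the curves $\gamma_a(\theta)$, $a\in\{0,1\}^m$, on which $u_l=e^{\mathrm iq^l\theta}$ and $z=Z(a,u)$. These curves lie in $[-1,1]^d$ and have speed at most $Pq^b$. On $\gamma_a$, the number $\chi_c'z$ is the expected number of violated clauses when the outer groups are set to $a$ and $c$, and the middle variables are drawn independently. This has two consequences.

- **(U)** If the formula is unsatisfiable, then $\chi_c'z\ge1$ on every curve, for every $c$.
- **(S)** If $a$ and $c$ extend to a satisfying assignment, then each of $[0,\pi/4]$ and $[-\pi/4,0]$ contains a $\theta^*$ with $\chi_c'z\le1/4$ at $\gamma_a(\theta^*)$.

For (S), choose $u_b$ in the arc that encodes block $b$. Then take successive $q$th roots in the arcs that encode the preceding blocks. Since $q\ge8$, the last root $u_0$ can have its argument in either interval.

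**Lemma 4.** *Let $\mathcal X=[-2,2]^d$. For a suitable $P$, every $x\in\mathcal X$ with $G(x)\le1/P$ has the following properties.*

*(a) It lies within $P\sqrt{G(x)}$ of one of the curves.*

*(b) $\|\nabla G(x)\|\ge\sqrt{G(x)}/P$.*

*(c) There is a vector of norm at most $Pq^b$ along which $G$ has derivative 0 and $\operatorname{Im}u_0$ has derivative $\operatorname{Re}u_0$.*

*Proof.* (a) Each $a_i$ is within $2\sqrt G$ of a bit. Each $u_l$ is within $\sqrt G$ of the circle, and $\arg u_{l+1}=q\arg u_l+O(\sqrt G)$ modulo $2\pi$. Put $u_b^*=u_b/|u_b|$, and let $u_l^*$ be the $q$th root of $u_{l+1}^*$ nearest to $u_l$. The angular errors satisfy $\epsilon_l\le(\epsilon_{l+1}+O(\sqrt G))/q$, so all of them are $O(\sqrt G)$. Since $Z$ is $P$-Lipschitz on $\mathcal X$, we obtain a zero $x^*$ with $\|x-x^*\|\le P\sqrt G$.

(b) Write $G=\|g\|^2$, where $g$ lists the expressions squared in its definition. The second derivative of $g$ is at most $P$ on $\mathcal X$, and $g(x^*)=0$. So $Dg(x)(x-x^*)=g(x)+O(PG)$. For small $G$ this gives $(x-x^*)'\nabla G\ge G$, and (b) follows from (a).

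(c) Take $\dot a=0$, $\dot u_l=\mathrm iq^lu_l$ and $\dot z=D_uZ\,\dot u$. This rotates each $u_l$ and each $u_{l+1}-u_l^q$, and it leaves $z-Z$ unchanged. □

**Building the samples.** Choose $\alpha=\nu^{-O(1)}$ so small that $P\alpha^{1/4}\to0$ for each of the finitely many bounds $P$ that we use. Put $\varepsilon=2^{-\lceil\log^3\nu\rceil}$. For a scale $\rho\le1/d$, define

$$
V(x)=\alpha\operatorname{Im}u_0-G(x),\qquad B(x)=e^{-\rho^2\|x\|^2/2}\sum_ce^{\nu^2(1/2-\chi_c'z)}.
$$

Note that $\|\nabla B\|\le PB$ on $\mathcal X$.

**Lemma 5.** *For a suitable $\rho=\nu^{-O(1)}$, one can construct in time $2^m\nu^{O(1)}$ a weighted sample set with $2^m\le n\le3\cdot2^m$ and with $\nu^{O(1)}$ bits per number. It contains all the points $\rho\gamma_a(0)$. For a known $c_0>0$, its density satisfies, on $\mathcal X$,*

$$
F(x):=c_0f(\rho x)=1+\varepsilon\big(V(x)+B(x)+E(x)\big),\qquad |E|+\|\nabla E\|\le2^{-\nu}.
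$$

*Proof.* We give unnormalized weights, and $c_0$ will be their sum.

Let $J=\lfloor c_1\nu/\log\nu\rfloor$. We first find nodes $x_i\in[-2\sqrt J,2\sqrt J]^d$ and masses $\omega_i>0$ with the moments of $\mathcal N(0,I)$ up to degree $J$. Form the product of $J$-point Gauss–Hermite rules, one coordinate at a time. After each factor, pass to a basic feasible solution of the moment equations by linear programming. This leaves at most $(d+1)^J$ nodes and takes time $(d+1)^{O(J)}$. Both are at most $2^m$ if the constant $c_1$ is small.

In the polynomial $y\mapsto V(y/\rho)$, replace each monomial by the corresponding product of monic Hermite polynomials, and call the result $\tilde V$. For $X\sim\mathcal N(0,I)$,

$$
\mathbb E\big[\tilde V(X)e^{y'X}\big]=V(y/\rho)\,e^{y'y/2}.
$$

Since $\deg V=O(\log\nu)$, the absolute coefficient sums of both polynomials, and the values $|\tilde V(x_i)|$, are at most $\exp(O(\log^2\nu))\le1/(2\varepsilon)$. We may therefore give $x_i$ the positive weight $\omega_i(1+\varepsilon\tilde V(x_i))e^{\|x_i\|^2/2}$. The kernel sum of these samples at $y$ is $1+\varepsilon V(y/\rho)+e^{-y'y/2}H(y)$, where

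$$
H(y)=\sum_i\omega_i\big(1+\varepsilon\tilde V(x_i)\big)e^{y'x_i}-\big(1+\varepsilon V(y/\rho)\big)e^{y'y/2}.
$$

The entire function $H$ vanishes at 0 to order at least $J-\deg V\ge J/2$. It is bounded by 10 on the complex ball of radius $1/(2\sqrt{Jd})$. By the Schwarz lemma, for complex $x$ with $\|x\|\le3\sqrt d$,

$$
|H(\rho x)|\le10\big(6\rho d\sqrt J\big)^{J/2}\le2^{-3\nu},
$$

provided $\rho$ is a sufficiently small inverse power of $\nu$. Cauchy's estimate then bounds its gradient on $\mathcal X$.

Next, for each $c$, add the sample $x_c=(0,0,-\nu^2\chi_c/\rho)$ with weight $\varepsilon e^{\nu^2/2+\|x_c\|^2/2}$. These samples contribute exactly $\varepsilon B(x)$. Finally, add the points $\rho\gamma_a(0)$, each with weight $2^{-\nu^2}$.

To work with rationals, round the one-dimensional rule to $\nu^3$ bits before forming products, and round the final weights up to multiples of $2^{-\nu^2}$. The first rounding changes each prescribed moment by at most $2^{-\nu^2}$, so the low-order Taylor part of $H$ is at most $2^{-\nu^2+O(\nu)}$ on the unit ball. The second rounding and the points $\rho\gamma_a(0)$ contribute at most this much to $F$ and $\nabla F$. After division by $\varepsilon=2^{-o(\nu)}$, all errors fit into $E$. □

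*Proof of Theorem 2.* We analyze any $\eta$-trajectory $y_t=\rho x^{(t)}$ from a sample $\rho\gamma_a(0)$, with $s\ge2^{\sigma m}$ steps and $\eta\le2/s$. Say that it *passes* if, at its end,

$$
\operatorname{Im}u_0\ge0.9\quad\text{and}\quad F\le1+2\varepsilon\alpha.
$$

We claim that the formula is unsatisfiable exactly when all $2^m$ trajectories pass. The argument leaves enough slack for $F$ to be computed with error $\varepsilon\alpha/10$ in this test. By (2),

$$
\log F(x^{(t_2)})\ge\log F(x^{(t_1)})-4/s\quad(t_1\le t_2),\qquad 4/s=o(\varepsilon\alpha). \tag{10}
$$

*Staying near the ridge.* Call $x\in\mathcal X$ *good* if $G(x)\le\alpha^{3/2}$. By Lemma 4(a), good points are within $P\alpha^{3/4}=o(1)$ of a curve. The start is good.

Suppose $x^{(t)}$ is good and $F(x^{(t)})\le1+3\varepsilon\alpha$. Since $V\ge-2\alpha-\alpha^{3/2}$ there, we have $1/2\le F\le2$ and

$$
B(x^{(t)})\le6\alpha. \tag{11}
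$$

The step has the form

$$
x^{(t+1)}-x^{(t)}=\lambda_t\big(\nabla V+\nabla B+e_t\big),\qquad \lambda_t=\frac{\varepsilon}{\rho^2F},\qquad \|e_t\|\le2^{-\sigma m+o(\nu)}. \tag{12}
$$

By (11), it equals $\lambda_t(-\nabla G+\tilde e_t)$ with $\|\tilde e_t\|\le P\alpha$. Its length is at most $P\lambda_t$, which is smaller than every inverse power of $\nu$. So the next point lies in $\mathcal X$, and it is good if $G(x^{(t)})\le\alpha^{3/2}/2$.

Otherwise, Lemma 4(b) gives $\|\nabla G\|\ge\alpha^{3/4}/P\ge2\|\tilde e_t\|$, and

$$
G(x^{(t+1)})-G(x^{(t)})\le-\tfrac12\lambda_t\|\nabla G\|^2+P\lambda_t^2<0.
$$

In both cases $x^{(t+1)}$ is good.

*Unsatisfiable formulas.* By (U), good points have $\chi_c'z\ge3/4$ for all $c$. At such points $B+\|\nabla B\|\le2^{-\nu}$, and hence

$$
F=1+\varepsilon\alpha\big(\operatorname{Im}u_0+o(1)\big). \tag{13}
$$

By induction, every iterate is good. By (10) and (13), $\operatorname{Im}u_0$ never falls more than $o(1)$ below an earlier value, and it starts at 0.

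Whenever $|\operatorname{Re}u_0|\ge0.1$, Lemma 4(c) gives $\|\nabla V\|\ge\alpha/(Pq^b)$. This dominates the other terms in (12), so

$$
\|y_{t+1}-y_t\|\ge q^{-b}2^{-o(\nu)}.
$$

But (2) and (13) give $\sum_t\|y_{t+1}-y_t\|^2\le1$. By (9), the displayed inequality cannot hold at all $s$ steps. So at some time $|\operatorname{Re}u_0|<0.1$, and then $\operatorname{Im}u_0\ge0.99$. Together with (13), this shows that the trajectory passes.

*Satisfiable formulas.* Let $a$ and $c$ be as in (S), and suppose the trajectory from $\rho\gamma_a(0)$ passes. By (10), $F\le1+3\varepsilon\alpha$ at all times. So every iterate is good and satisfies (11). The steps are too short to change the nearest bit vector $a$. Hence there are angles $\theta_t$, with $\theta_0=0$, such that

$$
\|x^{(t)}-\gamma_a(\theta_t)\|\le\Delta,\qquad \Delta=P\alpha^{3/4}.
$$

Consecutive points $\gamma_a(\theta_t)$ are within $3\Delta$ of each other. So $q^l(\theta_{t+1}-\theta_t)$ is within $5\Delta$ of $2\pi\mathbb Z$ for every $l\le b$. Choose the representatives $\theta_t$ with $|\theta_{t+1}-\theta_t|\le5\Delta$. Since $5q\Delta<\pi$, induction on $l$ gives

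$$
|\theta_{t+1}-\theta_t|\le5\Delta q^{-b}.
$$

At the end $\sin\theta_s\ge0.8$, so $|\theta_s|>\pi/4$. Some $\theta_t$ is therefore within $5\Delta q^{-b}$ of one of the two angles in (S). At that time $\chi_c'z\le1/4+P\Delta\le1/2$, and so $B\ge1/2$. This contradicts (11), and the claim is proved.

*Running time.* Building the samples and testing the outputs takes time $2^{2m}\nu^{O(1)}$. By (9) and the choice of $j$,

$$
m\Big(2+\frac\sigma2-\frac\delta2\Big)-j\le\nu\le3m.
$$

An algorithm with running time $O(n^{2+\sigma/2-\delta})$ would thus decide $k$-SAT in time $2^{\nu-\delta m/2}\nu^{O(1)}=O(2^{(1-\delta/7)\nu})$. Choose $k$ so that SETH forbids this, and choose $C$ large enough for the corresponding construction. □

***Remark*:** The weights can be made equal if the starts are given separately from the samples. Put $\zeta_i=\sqrt{2\log(1/w_i)}$, rounded to sufficiently many bits, and add $D=\lceil4\max_i\zeta_i^2\rceil$ coordinates. Replace $x_i$ by the $2D$ samples $(x_i,\pm\zeta_i\mathbf e_l)$, and start the new coordinates at 0.

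If the new coordinates equal $v$, with $\|v\|\le2\eta$, the effective weight of $x_i$ is proportional to
$$
\frac{w_i}D\sum_l\cosh(\zeta_iv_l)=w_i\big(1+O(\eta^2)\big),
$$
and an exact step at least halves $\|v\|$. So $\|v\|\le2\eta$ throughout, and the old coordinates follow a $2\eta$-trajectory of the weighted data. The proof above covers such trajectories, and $n$ has grown only by a factor $\nu^{O(1)}$.

## 6 Conclusions

Shifted cluster centers can replace the samples, as Zhang, Kwok and Tang proposed, and with interpolation weights they reproduce the standard Gaussian mean shift iteration on arbitrary data. The number of passes is then governed by the distance that a center travels. Under the accuracy and weight conditions of Corollary 1, $s\le n^2$ iterations on all samples cost $dn^{2+o(1)}\sqrt s$ operations. The exponent of $s$ is optimal for finite-precision evaluations, and under SETH the total time is optimal for weighted samples, up to a factor $n^{o(1)}$.

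These results are asymptotic. Our bound on $\Gamma$ is large at ordinary problem sizes, and we report no experiments. Theorem 2 uses either unequal weights or starts outside the sample set. Whether it holds for equal weights with $\mathcal T$ initialized at $\mathcal S$ remains open, as does the best acceleration for kernels that are not analytic.
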